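# Adaptive minimax testing of differentiable nonparametric models in the discrete regression scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed with noise at $n$ points of a regular grid in $[0,1]^D$. The null hypothesis is a nonlinear model $\{\Phi(\theta):\theta\in\Theta\}$. Here $\Theta$ is a Hilbert ball whose $\delta$-entropy in a weaker norm is $O(\delta^{-r})$, $r<2$, and $\Phi$ has smoothness $s\in[1,2]$ for that norm. The parameter need not be identifiable and the model may be singular. The alternatives have unknown Hölder smoothness $\beta$ and are separated from the model in $L_2$. We construct an adaptive test whose rate is the larger of two terms: the rate for a simple null hypothesis, and $n^{-s/(2s+r)}$ if $s<2$ or $((\log n)^{1-r/4}/n)^{2/(4+r)}$ if $s=2$. For $r<sD/\beta$ this rate is optimal over such models, logarithm included, and further derivatives do not improve its exponent. In particular, every model with $s=2$ can be tested at the rate of a single function as soon as $r$ is below $D/\beta$, the entropy exponent of the alternative itself. This threshold is exact, and it is twice the one that entropy alone allows.

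*Mathematics Subject Classification:* 62G10, 62G08; Secondary 62C20

*Key words or phrases:* Adaptive testing – Composite null hypothesis – Singular models – Metric entropy – Minimax rate of testing

## 1. Introduction

Many regression models impose a nonlinear structure that involves unknown functions: a sum of a few products, a composition, or the solution of an equation with an unknown coefficient. Before relying on such a model, one wants to test it against general smooth departures. The minimax theory of this problem is well understood when the null hypothesis is small. For a single function, and alternatives of smoothness $\beta$ in dimension $D$, the rate of testing in $L_2$ is $n^{-2\beta/(4\beta+D)}$ (Ingster 1993). If $\beta$ is unknown, $n$ has to be divided by $\sqrt{\log\log n}$ (Spokoiny 1996). The same rates hold for regular parametric families: see Horowitz and Spokoiny (2001), Guerre and Lavergne (2002), and Baraud, Huet and Laurent (2003).

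Gayraud and Pouet (2001, 2005) asked how rich the null class may be before these rates are lost. They replaced the differentiability conditions of Horowitz and Spokoiny by a bound $\delta^{-r}$ on the entropy, and minimized a quadratic statistic over the class. In the density model, Bull and Nickl (2013) proved that a test of this type has the rate $n^{-2\beta/(4\beta+1)}\vee n^{-1/(2+r)}$. The second term is the rate of estimation in the null class. In dimension $D$ it is harmless only if $r\le D/(2\beta)$, which is half the entropy exponent of the alternative.

Larger null hypotheses have been treated through their particular form. Carpentier (2015) showed that a Sobolev-type ball is tested at the rate of a simple hypothesis, even beyond the above threshold. Comminges and Dalalyan (2013) considered hypotheses defined by a quadratic functional, and Collier (2012) considered shifted curves. In the other direction, Juditsky and Nemirovski (2002) found that testing positivity, monotonicity or convexity is nearly as hard as estimation. Blanchard, Carpentier and Gutzeit (2018) studied convex subsets of $\mathbb R^d$ and stressed that the shape of the set matters more than its size. To our knowledge, no general result for nonconvex, infinite-dimensional models goes beyond the entropy bound.

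The present paper gives such a result. It shows that differentiability and entropy trade off exactly: if the model is parametrized by a map of smoothness $s\in[1,2]$, the exponent $r$ is replaced by $r/s$. We assume no injectivity, no rank condition and no stability estimate, so the model may have folds, corners and self-intersections. For $s=2$, the null hypothesis costs nothing throughout the range $r<D/\beta$. Matching lower bounds show that the trade-off is sharp, that the factor $(\log n)^{1-r/4}$ is necessary at $s=2$, and that even quadratic maps allow no better exponent. For $s=1$ the upper bound is essentially that of Bull and Nickl; the contribution lies in $s>1$.

Section 2 describes the testing problem and Section 3 the test. The results are stated in Section 4 and discussed, with examples, in Section 5. Section 6 contains the proofs, and the lemmas are proved in the Appendix.

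## 2. Model and adaptive minimax framework

We observe
$$Y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where $n=N^D$, the $x_i$ run over $\{0,1/N,\dots,(N-1)/N\}^D$, and the $\xi_i$ are i.i.d. and centered with unknown variance $\sigma^2>0$.

Let $\Sigma(\beta,M)$ be the Hölder ball on $[0,1]^D$. With $k=\lceil\beta\rceil-1$, its elements have derivatives of order at most $k$ bounded by $M$, and those of order $k$ are $(\beta-k)$-Hölder with constant $M$. The smoothness $\beta$ is an unknown point of $\mathcal T=[\beta_\star,\beta^\star]$, where $D/4<\beta_\star<\beta^\star$.

Let $(\mathbb H,\|\cdot\|)$ be a real separable Hilbert space with closed unit ball $\Theta$. Let $|\cdot|$ be a second norm on $\mathbb H$, with $|u|\le\|u\|$. One may think of a Sobolev space and a multiple of the supremum norm. Given a map $\Phi:\Theta\to L_2([0,1]^D)$, put
$$\mathcal F_0=\Phi(\Theta),\qquad d(f)=\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2 .$$
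We test
$$H_0: f\in\mathcal F_0\cap\Sigma(\beta^\star,M)$$
against the alternatives
$$\Lambda(\beta,\rho)=\{f\in\Sigma(\beta,M): d(f)\ge\rho\},\qquad\beta\in\mathcal T .$$
For $D=1$ and $\mathcal F_0\subset\Sigma(\beta^\star,M)$, this is the framework of Gayraud and Pouet (2005).

A test $\Delta$ takes the value $1$ when it rejects $H_0$. For a positive function $\rho$ on $\mathcal T$, its risk is
$$R_n(\Delta,\rho)=\sup_{f\in H_0}\mathbb P_f(\Delta=1)+\sup_{\beta\in\mathcal T}\ \sup_{f\in\Lambda(\beta,\rho(\beta))}\mathbb P_f(\Delta=0).$$

**Definition 1.** *A sequence $\rho_n(\cdot)$ is attainable if $R_n(\Delta_n,a^\star\rho_n)\to0$ for some tests $\Delta_n$ and some $a^\star>0$. It is an adaptive minimax rate of testing if, in addition, $\liminf_n\inf_\Delta R_n(\Delta,a_\star\rho_n)>0$ for some $a_\star>0$.*

Two sequences will appear. The first is the adaptive rate for a simple hypothesis,
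$$v_n(\beta)=(t_n/n)^{2\beta/(4\beta+D)},\qquad t_n=\sqrt{\log\log n}. \tag{2}$$
The second depends on the entropy exponent $r$ of $\Theta$ and the smoothness $s$ of $\Phi$, both defined in Section 4:
$$\varepsilon_n=\begin{cases}n^{-s/(2s+r)}&\text{if }1\le s<2,\\[2pt] \big((\log n)^{1-r/4}/n\big)^{2/(4+r)}&\text{if }s=2.\end{cases} \tag{3}$$

## 3. Test Procedure

Let $q=\lceil\beta^\star\rceil$ and $\mathcal M=\{2^{jD}:1\le2^j\le N/(2q)\}$. For $m\in\mathcal M$, divide $[0,1)^D$ into $m$ equal half-open cubes. Let $S_m:\mathbb R^n\to L_2$ be the least squares fit, on each cube, of a polynomial of degree less than $q$ in each variable. Write
$$\hat f_m=S_mY=f_m+\zeta_m,\qquad f_m=\mathbb E_f\hat f_m,\qquad\Gamma_m=S_mS_m^* .$$

Each cube contains at least $2q$ grid points in each direction. Hence the empirical norm and the $L_2$-norm are uniformly equivalent on these piecewise polynomials. Together with Taylor's formula, this gives, for $f\in\Sigma(\beta,M)$,
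$$\operatorname{rank}\Gamma_m=q^Dm\le n/2,\qquad\|\Gamma_m\|_{op}\le C/n,\qquad\|f_m-f\|_2\le Cm^{-\beta/D}. \tag{4}$$
We estimate $\sigma^2$ by $\hat\sigma_n^2$, the residual sum of squares for the largest $m\in\mathcal M$ divided by $n-q^Dm$.

Set $\eta=\varepsilon_n^{1/s}$. We use three finite sets:

- $\mathcal N\subset\Theta$, a smallest $\eta$-net of $\Theta$ for $|\cdot|$;
- $\mathcal L\subset B^*$, a smallest $\eta$-net for $\|\cdot\|$ of the dual ball $B^*=\{\ell\in\mathbb H:\langle\ell,u\rangle\le|u|\text{ for all }u\}$;
- $\mathcal G=\{k\varepsilon_n^2:k=1,\dots,n^2\}$.

Let $A_\tau:\mathbb H\to L_2$ be the derivative of $\Phi$ at $\tau$, in the sense of (A3) below, and let $\Phi_\tau(\theta)=\Phi(\tau)+A_\tau(\theta-\tau)$. For $g\in L_2$, $\lambda>0$ and $\mu\ge0$, define
$$V_{\tau,\ell,\lambda,\mu}(g)=\min_{\theta\in\mathbb H}\Big\{\|g-\Phi_\tau(\theta)\|_2^2+\lambda(\|\theta\|^2-1)+\mu\big(\langle\ell,\theta-\tau\rangle-\eta\big)\Big\}, \tag{5}$$
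and $W_{\tau,\lambda}=\lambda(A_\tau A_\tau^*+\lambda)^{-1}$. The test statistics are
$$T_m=\min_{\tau\in\mathcal N}\ \sup_{\ell\in\mathcal L,\ \lambda\in\mathcal G,\ \mu\ge0}\Big\{V_{\tau,\ell,\lambda,\mu}(\hat f_m)-\hat\sigma_n^2\operatorname{tr}(W_{\tau,\lambda}\Gamma_m)\Big\}. \tag{6}$$
The supremum is finite, as one sees by taking $\theta=\tau$ in (5). For a large constant $\kappa$, the adaptive test is
$$\Delta_n=\mathbb 1\Big\{T_m>\kappa\Big(\varepsilon_n^2+\frac{t_n\sqrt m}{n}+m^{-2\beta^\star/D}\Big)\text{ for some }m\in\mathcal M\Big\}. \tag{7}$$

Here is the idea. Minimizing $\|\hat f_m-f_0\|_2^2$ over a large model fits part of the noise. In a singular model, the amount fitted varies from one point to another, so a single correction cannot remove it.

We therefore cut $\Theta$ into cells of radius $\eta$, on which $\Phi$ is affine up to an error of order $\varepsilon_n$. By Lagrange duality, the squared distance to an affine piece is a supremum of quadratic functionals, and the bias of each is known. The trace in (6) removes this bias, as in Mallows (1973), *before* the cells are compared. The set $\mathcal L$ expresses the constraint that $\theta$ stays in its cell, which is not an ellipsoid when $|\cdot|$ is a supremum norm. There are about $\exp(\eta^{-r})$ cells, and the balance $n\varepsilon_n^2=\eta^{-r}$ gives the exponent in (3).

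## 4. Assumptions and Results

We use the following assumptions.

**(A1.Sup)** The errors satisfy $\mathbb E\exp(\xi_1^2/b^2)\le2$ for a known $b>0$.

**(A1.Inf)** The errors are Gaussian.

**(A2)** For some $r\in(0,2)$, some $K>0$ and all $\delta>0$, the set $\Theta$ is covered by at most $\exp(K\delta^{-r})$ balls of radius $\delta$ for $|\cdot|$.

**(A3)** For some $s\in[1,2]$ and $L>0$, there are linear maps $A_\theta:\mathbb H\to L_2$ such that, for all $\theta,\theta'\in\Theta$ and $u\in\mathbb H$,
$$\|\Phi(\theta)\|_2\le L,\qquad\|A_\theta u\|_2\le L|u|,\qquad\|(A_\theta-A_{\theta'})u\|_2\le L|\theta-\theta'|^{s-1}|u|,$$
$$\|\Phi(\theta')-\Phi(\theta)-A_\theta(\theta'-\theta)\|_2\le L|\theta'-\theta|^s .$$

*Remark 1.* Assumption (A3) contains only upper bounds, so $A_\theta$ may degenerate anywhere. It holds with $s=1$ and $A_\theta=0$ if $\Phi$ is Lipschitz. It holds with $s=2$ if $\Phi$ has two bounded derivatives for $|\cdot|$. In all cases $\Phi$ is $3L$-Lipschitz, and so the $L_2$-entropy of $\mathcal F_0$ is $O(\delta^{-r})$.

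The first theorem is the upper bound.

**Theorem 1.** (Upper bound) *Assume (A1.Sup), (A2) and (A3). There are constants $\kappa$, $a^\star$ and $C$, depending only on $D,\beta_\star,\beta^\star,M,b,r,s,K,L$, such that the test (7) satisfies*
$$R_n\big(\Delta_n,\ a^\star(v_n\vee\varepsilon_n)\big)\le C/\log n \tag{8}$$
*for all $n\ge C$.*

Neither term can be improved. Theorem 2 extends the known lower bound $v_n$ to each model with $r<D/\beta^\star$. Theorem 3 shows that $\varepsilon_n$ is the exact price of the least favourable model.

**Theorem 2.** (Lower bound for every model) *Assume (A1.Inf), (A2) and (A3) with $r<D/\beta^\star$. Suppose that some $f_0\in\mathcal F_0$ belongs to $\Sigma(\beta,M')$ for all $\beta\in\mathcal T$, where $M'<M$. Then $\inf_\Delta R_n(\Delta,a_\star v_n)\to1$ for some $a_\star>0$.*

**Theorem 3.** (Lower bound for the least favourable model) *Assume (A1.Inf). Let $s\in[1,2]$, $0<r<\min(2,sD/\beta^\star)$ and $\alpha\in(0,1)$.*

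*(i) There exist $a_\star>0$, a space satisfying (A2), and maps $\Phi_n$ satisfying (A3) with a common constant $L$, such that for $\mathcal F_0=\Phi_n(\Theta)$, all large $n$ and all $\beta\in\mathcal T$,*
$$\inf_\Delta\Big\{\sup_{f\in H_0}\mathbb P_f(\Delta=1)+\sup_{f\in\Lambda(\beta,a_\star\varepsilon_n)}\mathbb P_f(\Delta=0)\Big\}\ge\alpha. \tag{9}$$

*(ii) If $s=2$ and $\varepsilon_n$ is replaced by $n^{-2/(4+r)}$, the maps can be taken quadratic.*

*(iii) In both cases there is also one such map, independent of $n$, for which the bound holds for infinitely many $n$.*

We have $\varepsilon_n=O(v_n(\beta^\star))$ exactly when
$$r\le\frac{sD}{2\beta^\star}\quad(1\le s<2),\qquad\qquad r<\frac{D}{\beta^\star}\quad(s=2). \tag{10}$$
Otherwise $v_n(\beta^\star)=o(\varepsilon_n)$. If (10) fails, we can decrease $r$, if necessary, so that it still fails and Theorem 3 applies. This gives the following.

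**Corollary 1.** *Let the errors be Gaussian. Under (10), $v_n$ is the adaptive minimax rate of testing for every model that satisfies (A2) and (A3) and contains a function $f_0$ as in Theorem 2. If (10) fails, there is such a model for which $v_n$ is not attainable.*

Theorem 1 rests on an expansion of $T_m$ around the centered quadratic statistic
$$U_m=\|\zeta_m\|_2^2-\hat\sigma_n^2\operatorname{tr}\Gamma_m,$$
which does not involve the model.

**Proposition 1.** *Under the assumptions of Theorem 1, let $\beta\in\mathcal T$ and $f\in\Sigma(\beta,M)$. With probability at least $1-C/n$, for all $m\in\mathcal M$,*
$$\big|T_m-U_m-d(f_m)^2\big|\le C\varepsilon_n\big(d(f_m)+\varepsilon_n\big). \tag{11}$$

## 5. Comments

*Examples*

Let $x_{B_1},\dots,x_{B_k}$ be subvectors of $x$ with at most $D'$ coordinates each, and let $G$ be a known function of class $C^2$. Consider
$$\Phi(\theta)(x)=G\big(x,\theta_1(x_{B_1}),\dots,\theta_k(x_{B_k})\big),$$
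where $\theta$ ranges over a ball in a product of Sobolev spaces $W^{\gamma,2}$, $\gamma>D'/2$. Take for $|\cdot|$ a multiple of the supremum norm. Then (A2) holds with $r=D'/\gamma$ (Birman and Solomjak 1967), and Taylor's formula gives (A3) with $s=2$.

For $\gamma=\beta^\star$, condition (10) reads $D'<D$. Thus any reduction of dimension suffices, whereas the entropy bound requires $D'\le D/2$. An example with $D=3$ and $D'=2$ is the conditional low-rank model
$$f(x)=\sum_{j\le k}g_j(x_1,x_3)\,h_j(x_2,x_3).$$
It is not identifiable, and it is singular wherever the rank drops.

The outer function may also be unknown. Let $f=g(h_1,\dots,h_{D'})$, where each $h_j$ depends on at most $D'$ given coordinates and $g$ is defined on a cube containing the range of $h$. Let $(g,h)$ range over a ball of $W^{\gamma,2}$ with $\gamma>2+D'/2$. The second derivatives of $g$ are then bounded. With a multiple of the $C^1$-norm as $|\cdot|$, the assumptions hold with $s=2$ and $r=D'/(\gamma-1)$.

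*Distribution of the test statistics, and distance to the model*

Let $m\asymp n^{2D/(4\beta+D)}$. By (11), $\sqrt{\max(T_m,0)}$ estimates $d(f)$ with error $O_{\mathbb P}(n^{-2\beta/(4\beta+D)}+\varepsilon_n)$, uniformly over $\Sigma(\beta,M)$. For $\mathcal F_0=\{0\}$, this is the problem of estimating the $L_2$-norm (Lepski, Nemirovski and Spokoiny 1999).

If (10) holds and $\beta<\beta^\star$, then $T_m=U_m+o_{\mathbb P}(\sqrt m/n)$ uniformly under $H_0$. Up to a negligible error from $\hat\sigma_n^2$, the variable $nU_m$ is a sum of $m$ independent terms with bounded moments. Their total variance is $2\sigma^4n^2\operatorname{tr}\Gamma_m^2+O(m^2/n)\asymp m$. Hence
$$T_m\big/\big(\hat\sigma_n^2\sqrt{2\operatorname{tr}\Gamma_m^2}\big)$$
is asymptotically standard normal. The Wilks phenomenon of Fan, Zhang and Zhang (2001) therefore holds for $T_m$, even at the singular points of the model.

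*What entropy alone can give*

The case $s=1$ of Theorem 3 shows that the entropy condition in Theorem 1 of Gayraud and Pouet (2005) needs strengthening when the smoothness is large. Take $D=1$, $\mathcal T=[2,3]$ and Gaussian errors. Their condition then allows any exponent below $13/27$.

Now take $r=0.3$ in the first construction of Section 6.3. Keep only the functions $\rho G_l$ that belong to the set $\mathcal B$ defined there, along a sparse sequence of large $n$. They form a subset of $\Sigma(3,M)$ with supremum-norm entropy at most $\delta^{-0.4}$. Yet its rate of testing is no better than $n^{-1/2.3}$, which is much larger than $v_n(2)$.

The discrepancy comes from the proof of their Lemma 2. Bernstein's exponent is the smaller of two terms, and the term $n^{1/(4\beta+1)}$ must also be compared with the entropy.

*Calculation of the test statistics, and limitations*

Each quantity (5) is a ridge regression. However, the nets are exponentially large in general, and we claim no efficient algorithm. We do not treat heavy-tailed errors or $r\ge2$. For maps smoother than $s=2$, Theorems 1 and 3 determine the exponent, but leave open how much of the logarithmic factor remains.

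## 6. Proofs

Throughout, $n$ is large, $\varepsilon=\varepsilon_n$, and $C$ denotes constants depending only on the fixed parameters.

The Hanson–Wright inequality (Rudelson and Vershynin 2013) and (4) give, for every self-adjoint Hilbert–Schmidt operator $Q$ on $L_2$ and every $x>0$,
$$\mathbb P\Big(\big|\langle Q\zeta_m,\zeta_m\rangle-\sigma^2\operatorname{tr}(Q\Gamma_m)\big|>\frac Cn\big(\|Q\|_{HS}\sqrt x+\|Q\|_{op}\,x\big)\Big)\le2e^{-x}. \tag{12}$$

The residual projection that defines $\hat\sigma_n^2$ has rank at least $n/2$. It maps $(f(x_i))_i$ to a vector of squared length at most $Cn^{1-2\beta/D}\le C\sqrt n$. The Hanson–Wright inequality, with a sub-Gaussian bound for the cross term, therefore gives
$$\mathbb P_f\big(|\hat\sigma_n^2-\sigma^2|>C\sqrt{x/n}\big)\le4e^{-x},\qquad1\le x\le n. \tag{13}$$
Finally, (3) and $r<2$ imply
$$\eta^{-r}+\varepsilon^{-r/2}\sqrt{\log n}+(\log n)^3\le Cn\varepsilon^2. \tag{14}$$

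### 6.1. Proof of Theorem 1

Apply (12) to the projection onto the range of $S_m$, and apply (13), both with $x=2\log\log n$. The set $\mathcal M$ has $O(\log n)$ elements. So, outside an event of probability $C/\log n$, both (11) and
$$|U_m|\le C\big(t_n\sqrt m/n+\varepsilon^2\big)$$
hold for all $m\in\mathcal M$. We work outside this event.

*The first type error.* Under $H_0$, (4) gives $d(f_m)\le Cm^{-\beta^\star/D}$. Hence
$$T_m\le C\big(\varepsilon^2+t_n\sqrt m/n+m^{-2\beta^\star/D}\big)$$
for all $m$, and $\Delta_n=0$ if $\kappa$ is large enough.

*The second type error.* Let $\rho=v_n(\beta)\vee\varepsilon$ and $f\in\Lambda(\beta,a^\star\rho)$. Since $\beta_\star>D/4$, there is $m\in\mathcal M$ with $m\asymp(n/t_n)^{2D/(4\beta+D)}$. For this $m$,
$$m^{-2\beta/D}\asymp t_n\sqrt m/n\asymp v_n(\beta)^2 .$$
The threshold in (7) is therefore at most $C\kappa\rho^2$. On the other hand, $d(f_m)\ge(a^\star-C)\rho$ and $T_m\ge d(f_m)^2/2-C\rho^2$. So $\Delta_n=1$ if $a^\star$ is large enough. ∎

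### 6.2. Proof of Theorem 2

We begin with three facts that also serve for Theorem 3.

First, take a compactly supported orthonormal tensor-product wavelet of class $C^q$ (Daubechies 1992). For a fixed large $l_0$ and each $P=2^{lD}$, select $P$ translates at resolution level $l+l_0$ with disjoint supports in $[0,1]^D$. Let $\mathcal E_P\cong\mathbb R^P$ be their span. These spaces are mutually orthogonal. If $h\in\mathcal E_P$ has coefficients $h_1,\dots,h_P$, then
$$h\in\Sigma\big(\beta,\ CP^{\beta/D+1/2}\max_l|h_l|\big),\qquad\beta\in\mathcal T. \tag{15}$$

Second, let $\mathcal E=\bigoplus_{P\le n}\mathcal E_P$. Expand $h\in\mathcal E$ in the scaling functions of the next resolution level. Their supports have bounded overlap, which gives $\sum_ih(x_i)^2\le C_0n\|h\|_2^2$. Suppose that we observe
$$X=h+\nu Z,\qquad\nu^2=\sigma^2/(C_0n),$$
with $Z$ standard Gaussian in $\mathcal E$. The vector $(X(x_i))_i$ has covariance at most $\sigma^2$ times the identity. By adding independent Gaussian noise and a known function $f_0$, we recover (1) with $f=f_0+h$.

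It is thus enough to prove lower bounds for $X$. We use two priors that give probability $1-o(1)$ to the two hypotheses. The sum of the errors of any test is then at least $1-\frac12\sqrt{\chi^2}-o(1)$, where $\chi^2$ is the chi-square divergence between the two mixtures, in either order.

Third, let $h$ have $P$ independent coefficients, either uniform on $\pm\rho P^{-1/2}$ or centered Gaussian with variance $\rho^2/P$. Any ball of radius $\rho/2$ has probability at most $e^{-P/8}$. This follows from Hoeffding's inequality in the first case, and from Anderson's inequality and the chi-square tail bound in the second. Consequently,
$$\text{if $\mathcal F_0$ is covered by $e^{o(P)}$ balls of radius $\rho/4$, then }\ \mathbb P\big(d(f_0+h)\ge\rho/4\big)\to1. \tag{16}$$

The rest follows Spokoiny (1996). There are $I\asymp\log n$ admissible values of $P$ of the form $(n/t_n)^{2D/(4\beta+D)}$ with $\beta\in\mathcal T$. Choose one uniformly. Give $h\in\mathcal E_P$ random signs as above, with $\rho=cP^{-\beta/D}=cv_n(\beta)$.

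For small $c$, (15) gives $f_0+h\in\Sigma(\beta,M)$. Since $\rho^{-r}=O(P^{r\beta^\star/D})=o(P)$, relation (16) applies by Remark 1. Under $h=0$, the likelihood ratios for different $P$ are independent. Therefore
$$\chi^2=\frac1{I^2}\sum_P\Big(\cosh^P\Big(\frac{\rho^2}{P\nu^2}\Big)-1\Big)\le\frac{\exp(Cc^4t_n^2)}{I},$$
which tends to $0$ for small $c$. The theorem follows with $a_\star=c/4$. ∎

### 6.3. Proof of Theorem 3

Let $\mathbb H=\bigoplus_{j\ge0}\mathbb H_j$ with $\dim\mathbb H_j=2^j$, and let $|\theta|^2=\sum_j2^{-2j/r}\|\theta_j\|^2$. The classical entropy bound for ellipsoids gives (A2).

Fix $\iota\in(0,1/4]$ with $(1+2\iota)\beta^\star/D<s/r$. Each construction below uses an integer $k=2^j=n^{r/(2s+r)+o(1)}$, an amplitude $\rho=k^{-s/r+o(1)}$, and a space $\mathcal E_P$ with $P\asymp k^{1+2\iota}$. Then $P\le n$. By (15), the set
$$\mathcal B=\{h\in\mathcal E_P:\max_l|h_l|\le\rho P^{-1/2}\log n\}$$
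lies in every $\Sigma(\beta,M)$, $\beta\in\mathcal T$. The constants $C$ do not depend on the small constant $c\in(0,1)$ used below.

We draw the map $\Phi$ at random. Form $I$ blocks of $P_0=\lfloor P/I\rfloor$ coordinates in $\mathcal E_P$, where $I=O(\log n)$. Let $h^*$ have independent $N(0,\rho^2/(IP_0))$ coordinates in these blocks, and zero elsewhere. Let $\mathbb Q$ be the law of $h^*+\nu Z$. For a finitely supported prior $\pi$ on $\Theta$, let $\mathbb P_\Phi$ be the law of $\Phi(\theta)+\nu Z$ given $\Phi$, with $\theta\sim\pi$.

**Lemma 1.** *Suppose that the coordinates of $\Phi$ are independent centered Gaussian processes and vanish outside the blocks. Suppose that those in block $i$ have covariance $\rho^2c_i(\theta,\theta')/(IP_0)$, with $c_i(\theta,\theta)=1$ on the support of $\pi$. Then, with $t=\rho^2/(I\nu^2)$,*
$$1+\mathbb E\,\chi^2(\mathbb P_\Phi,\mathbb Q)\le\mathbb E_{\pi\otimes\pi}\exp\Big(t\sum_{i=1}^I|c_i(\theta,\theta')|\Big).$$

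We shall construct maps as in Lemma 1 with three properties:

(a) $\Phi(0)=0$, and $\Phi$ depends on $O(k^{1+\iota})$ coordinates;

(b) with probability tending to one, (A3) holds with a fixed $L$;

(c) $\limsup_n\mathbb E\chi^2(\mathbb P_\Phi,\mathbb Q)$ can be made arbitrarily small by the choice of $c$.

These properties suffice. For $\theta$ in the support of $\pi$, the function $\Phi(\theta)$ has the law of $h^*$, and $\mathbb P(h^*\notin\mathcal B)\to0$. By Markov's inequality, some realization of $\Phi$ satisfies (A3), has $\chi^2\le3\,\mathbb E\chi^2$, and has $\pi(\Phi(\theta)\notin\mathcal B)=o(1)$. By (a) and Remark 1, its image is covered by $(C/\rho)^{Ck^{1+\iota}}=e^{o(P)}$ balls of radius $\rho/4$. By (16), $h^*\in\Lambda(\beta,\rho/4)$ with probability tending to one. This proves (9) with separation $\rho/4$.

Let $\psi$ be a smooth function supported in $(-1,1)$ with $\psi(0)=1$.

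*First construction: $s<2$.* We combine the bump functions used for functional estimation by Nemirovski (2000) with a random code, as in Han and Verdú (1993). Take $k\asymp n^{r/(2s+r)}$, $I=1$ and $\rho=ck^{-s/r}\asymp c\varepsilon$.

By a volume argument, the unit ball of $\mathbb H_j$ contains points $z_1,\dots,z_{2^k}$ at $\|\cdot\|$-distance at least $1/4$ from each other and from $0$. Let $\pi$ be uniform on them. Let $G_1,\dots,G_{2^k}$ be independent centered Gaussian vectors in $\mathcal E_P$ with covariance $P^{-1}\mathrm{Id}$, and put
$$\Phi(\theta)=\rho\sum_l\psi\big(64\|\theta_j-z_l\|^2\big)G_l .$$

The summands have disjoint supports, and $\max_l\|G_l\|_2\le2$ with probability tending to one. On that event, the first two derivatives of $\Phi$ for $|\cdot|$ are bounded by $C\rho k^{1/r}$ and $C\rho k^{2/r}$. So the first derivative is $(s-1)$-Hölder with constant $C\rho k^{s/r}\le C$, which gives (b). Since $t\le Cc^2k$, Lemma 1 gives $\mathbb E\chi^2\le2^{-k}e^t\to0$ for small $c$.

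*Second construction: quadratic maps.* Let $I\le\iota j$. For $i\le I$, let $B_i:\mathbb H_{j-i}\times\mathbb H_{j+i}\to\mathbb R^{P_0}$ be independent bilinear maps with i.i.d. $N(0,1/P_0)$ coefficients. Since $P_0\ge2^{j-i}+2^{j+i}$, a union bound over nets of the three unit spheres shows that $\|B_i(u,v)\|_2\le C\|u\|\|v\|$ for all $u,v$, with probability at least $1-e^{-P_0}$.

Define the quadratic map
$$Q(\theta)=ck^{-2/r}\big(B_i(\theta_{j-i},\theta_{j+i})\big)_{i\le I}.$$
On $\mathbb H_{j-i}\times\mathbb H_{j+i}$ we have $\|u\|\|v\|=k^{2/r}|u||v|$. Hence the underlying bilinear map has norm at most $C$ for $|\cdot|$.

Under $\pi$, let the $\theta_{j\pm i}$ be independent vectors of random signs, scaled to length $(4I)^{-1/2}$. Then
$$\rho=\frac{ck^{-2/r}}{4\sqrt I},\qquad\text{and}\qquad t\le Cc^2k\quad\text{if}\quad k\asymp(n/I^2)^{r/(4+r)}. \tag{17}$$

The $c_i$ are independent. Each is a product $yy'$ of two independent averages of $k_1$ and $k_2$ random signs, with $k_1k_2=k^2$. Thus
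$$\mathbb Ee^{\pm kyy'/2}\le\mathbb Ee^{k_2y'^2/8}\le(3/4)^{-1/2},$$
and so $\mathbb Ee^{k|c_i|/2}\le e$. For $t\le k/2$, Jensen's inequality gives
$$\mathbb E\exp\Big(t\sum_i|c_i|\Big)\le e^{2tI/k}\le e^{Cc^2I}. \tag{18}$$
Taking $I=1$ and $\Phi=Q$ proves (ii).

*Third construction: $s=2$ with the logarithm.* Take $k=2^j\asymp(n/\log^2n)^{r/(4+r)}$ and $I=\lfloor\iota j\rfloor$. By (17),
$$\rho\asymp c\,(n/\log^2n)^{-2/(4+r)}(\log n)^{-1/2}=c\,\varepsilon .$$
The bound (18) is now a small power of $n$. We remove it by letting one more coordinate choose among many independent copies of $Q$.

Let $\omega(\theta)$ be the first coordinate of $\theta_{\lfloor j/2\rfloor}$, so that $|\omega(u)|\le k^{1/(2r)}|u|$. Let $N_0=\lfloor k^{1/(4r)}\rfloor$, let $Q_1,\dots,Q_{N_0}$ be independent copies of $Q$, and put
$$\Phi(\theta)=\sum_{l=1}^{N_0}\psi\big(4N_0\,\omega(\theta)-2l\big)\,Q_l(\theta).$$

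Write $\delta=k^{-3/(4r)}$. The scalar factors have disjoint supports, and their first two derivatives for $|\cdot|$ are bounded by $C/\delta$ and $C/\delta^2$. The part of $\theta\in\Theta$ on which $Q_l$ depends has $|\cdot|$-norm at most $2^{-(j-I)/r}\le\delta$. So, with probability tending to one, all the $Q_l$ and their first two derivatives are bounded on $\Theta$ by $C\delta^2$, $C\delta$ and $C$. Leibniz's rule gives (b).

Under $\pi$, draw the $\theta_{j\pm i}$ as before, set $\omega(\theta)=l/(2N_0)$ with $l$ uniform, and set the other coordinates to zero. Then $\|\theta\|^2\le3/4$. The $c_i(\theta,\theta')$ vanish unless $\theta$ and $\theta'$ select the same copy. By (18),
$$\mathbb E\chi^2\le N_0^{-1}e^{Cc^2I}\to0$$
for small $c$. This completes the proof of (i).

*A single map.* Choose $n_1<n_2<\cdots$ so sparse that the maps $\Phi_{n_l}$ use disjoint sets of spaces $\mathbb H_j$ and distinct spaces $\mathcal E_P$. Put $\Phi=\sum_l\Phi_{n_l}$. Summing the squares of the inequalities for the derivatives and remainders, and using $s\ge1$ and $\Phi(0)=0$, shows that $\Phi$ satisfies (A3). It is quadratic if all the summands are.

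Its image contains $\Phi_{n_l}(\Theta)$, and its orthogonal projection onto the corresponding space $\mathcal E_P$ equals $\Phi_{n_l}(\Theta)$. Both priors therefore remain valid for $n=n_l$, which proves (iii). ∎

### 6.4. Proof of Proposition 1

Write $g=f_m$, $\zeta=\zeta_m$, $d=d(g)$ and $H_{\tau,\lambda}=\mathrm{Id}-W_{\tau,\lambda}$.

*Decomposition.* Fix $(\tau,\ell,\lambda,\mu)$ and drop these indices. Let $F(\theta)$ be the function minimized in (5), let $\theta_g$ be its minimizer, and put $p=g-\Phi_\tau(\theta_g)$. Since $F$ is quadratic,
$$F(\theta_g+u)=V(g)+\|A_\tau u\|_2^2+\lambda\|u\|^2. \tag{19}$$
Replacing $g$ by $g+\zeta$ in (5) adds $2\langle\zeta,p-A_\tau u\rangle+\|\zeta\|_2^2$ to this expression. Minimizing over $u$ gives $V(g+\zeta)=V(g)+2\langle p,\zeta\rangle+\langle W\zeta,\zeta\rangle$. Hence
$$V(\hat f_m)-\hat\sigma_n^2\operatorname{tr}(W\Gamma_m)=U_m+V(g)+2\langle p,\zeta\rangle-\big[\langle H\zeta,\zeta\rangle-\hat\sigma_n^2\operatorname{tr}(H\Gamma_m)\big]. \tag{20}$$

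*The random terms.* The bracket in (20) is controlled by the next lemma.

**Lemma 2.** *With probability at least $1-C/n$, for all $m\in\mathcal M$, $\tau\in\mathcal N$ and $\lambda\in\mathcal G$,*
$$\big|\langle H_{\tau,\lambda}\zeta_m,\zeta_m\rangle-\hat\sigma_n^2\operatorname{tr}(H_{\tau,\lambda}\Gamma_m)\big|\le C\varepsilon^2 .$$

For the linear term we use the duality theorem of Artstein, Milman and Szarek (2004). It provides universal constants $c_1,c_2$ with the following property. For any bounded operator from a Hilbert space into a Banach space, the $\delta$-entropy of the image of the dual unit ball under the adjoint is at most $c_1$ times the $c_2\delta$-entropy of the image of the unit ball under the operator.

Apply this to the embedding of $\mathbb H$ into its completion for $|\cdot|$. With (A2), it gives
$$\log\operatorname{card}\mathcal N+\log\operatorname{card}\mathcal L\le C\eta^{-r}.$$
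For fixed $(m,\tau,\ell,\lambda)$, the vector $p$ is affine in $\mu$, so it stays in a deterministic space of dimension at most two. Apply (12) to the projections onto these spaces, with $x=C(\eta^{-r}+\log n)$. By (14), with probability at least $1-C/n$,
$$|\langle p,\zeta\rangle|\le C_1\varepsilon\|p\|_2\qquad\text{for all }m,\tau,\ell,\lambda,\mu. \tag{21}$$

It remains to show that, under (21), $\min_\tau\sup_{\ell,\lambda,\mu}\{V(g)+2\langle p,\zeta\rangle\}$ is within $C\varepsilon(d+\varepsilon)$ of $d^2$. Define
$$\mathcal C_{\tau,\ell}=\{\theta\in\Theta:\langle\ell,\theta-\tau\rangle\le\eta\},\qquad e(\theta)=g-\Phi_\tau(\theta).$$
Both penalties in (5) are nonpositive on $\mathcal C_{\tau,\ell}$. So (19) gives
$$V(g)+\|p-e(\theta)\|_2^2\le\|e(\theta)\|_2^2,\qquad\theta\in\mathcal C_{\tau,\ell}. \tag{22}$$

*Bound from above.* Choose $\theta\in\Theta$ with $\|g-\Phi(\theta)\|_2\le d+\varepsilon$, and $\tau\in\mathcal N$ with $|\theta-\tau|\le\eta$. Then $\theta\in\mathcal C_{\tau,\ell}$ for every $\ell$, and $\|e(\theta)\|_2\le d+(L+1)\varepsilon$ by (A3). By (21) and (22), for all $\ell,\lambda,\mu$,
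$$V(g)+2\langle p,\zeta\rangle\le2\|p\|_2\big(\|e(\theta)\|_2+C_1\varepsilon\big)-\|p\|_2^2\le(d+C\varepsilon)^2 .$$

*Bound from below.* Fix any $\tau\in\mathcal N$ and put $d_1=d-16L\varepsilon$. We choose first $\ell$, then $(\lambda,\mu)$.

By (A3), the convex set $\mathcal U=\{\theta\in\Theta:\|e(\theta)\|_2<d_1\}$ does not meet the open convex set $\{\theta:|\theta-\tau|<4\eta\}$. If $\mathcal U$ is nonempty, the Hahn–Banach theorem gives $\ell_0\in B^*$ with $\langle\ell_0,\theta-\tau\rangle\ge4\eta$ on $\mathcal U$. Choose $\ell\in\mathcal L$ with $\|\ell-\ell_0\|\le\eta$. Then $\langle\ell,\theta-\tau\rangle\ge2\eta$ on $\mathcal U$. If $\mathcal U$ is empty, choose any $\ell$. In both cases
$$\delta:=\min_{\theta\in\mathcal C_{\tau,\ell}}\|e(\theta)\|_2\ge d_1 .$$
The minimum is attained at some $\theta_1$, by weak compactness.

The point $\theta_0=(1-\eta/2)\tau$ satisfies both constraints strictly, and $\|\theta_0\|^2-1\le-\eta/2$. By Lagrange duality under Slater's condition, there are $\lambda_1,\mu\ge0$ such that, for all $\theta\in\mathbb H$,
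$$\|e(\theta)\|_2^2+\lambda_1(\|\theta\|^2-1)+\mu\big(\langle\ell,\theta-\tau\rangle-\eta\big)\ge\delta^2 .$$
Taking $\theta=\theta_0$ gives $\lambda_1\le C/\eta\le n$. So there is $\lambda\in\mathcal G\cap[\lambda_1,\lambda_1+\varepsilon^2]$. Since $\|\theta\|^2-1\ge-1$, this choice yields $V(g)\ge\delta^2-\varepsilon^2$.

Now (22) at $\theta_1$ gives $\|p\|_2\le\delta+\varepsilon$. By (21),
$$V(g)+2\langle p,\zeta\rangle\ge(\delta-C_1\varepsilon)^2-(C_1+1)^2\varepsilon^2\ge d^2-C\varepsilon(d+\varepsilon).$$
Together with (20) and Lemma 2, the two bounds prove (11). ∎

## APPENDIX

*Proof of Lemma 1.* Coordinates outside the blocks play no role. Rescale the others to have variance one under $\mathbb Q$, and put $\varkappa=t/(t+P_0)$.

Fix $\theta,\theta'$ and one coordinate in block $i$. The product of the two conditional densities at a point $x$, averaged over $\Phi$, is the standard bivariate normal density with correlation $y=\varkappa c_i(\theta,\theta')$, evaluated at $(x,x)$. Dividing by the standard normal density and integrating gives
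$$\frac1{\sqrt{2\pi(1-y^2)}}\int\exp\Big(-\frac{x^2}{1+y}+\frac{x^2}2\Big)dx=\frac1{1-y}\le1+\frac{t|c_i|}{P_0}.$$
The lemma follows by multiplying over the coordinates and integrating in $\theta,\theta'$. ∎

*Proof of Lemma 2.* We need the following bound, proved below.

**Lemma 3.** *For $\lambda\ge\varepsilon^2$ and $\theta,\theta'\in\Theta$,*
$$\|H_{\theta,\lambda}\|_{HS}\le C\varepsilon^{-r/2},\qquad\|H_{\theta,\lambda}-H_{\theta',\lambda}\|_{HS}\le C\big(|\theta-\theta'|^{s-1}/\varepsilon\big)^{r/2}.$$
*The corresponding operator norms are at most one.*

By Lemma 3 and (4), $\operatorname{tr}(H_{\tau,\lambda}\Gamma_m)\le C\varepsilon^{-r/2}n^{-1/2}$. By (13) with $x=\log n$, and by (14), we may replace $\hat\sigma_n^2$ by $\sigma^2$. Fix $m$ and $\lambda$, and put
$$Z_\theta=\langle H_{\theta,\lambda}\zeta_m,\zeta_m\rangle-\sigma^2\operatorname{tr}(H_{\theta,\lambda}\Gamma_m).$$

The proof has three steps: (a) we construct chains in $\Theta$; (b) we bound all their increments; (c) we sum the bounds. For $s=2$, ordinary chaining would give $\log n$ in place of $(\log n)^{1-r/4}$. Step (a) avoids this loss by using the uniform convexity of $\Theta$. It adapts the idea behind Talagrand's ellipsoid theorem (Talagrand 2014, Section 4.1; see also van Handel 2018).

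**(a)** Let $J\asymp\log n$ be the smallest integer with $2^{-J}\le\eta$, and fix $\tau\in\mathcal N$. For $j\in\mathbb Z$, let $y_j$ be the element of least $\|\cdot\|$-norm in the closed convex set $\{y:|y-\tau|\le2^{-j}\}$. The numbers $\varphi_j=\|y_j\|^2$ are nondecreasing and lie in $[0,1]$.

Let $a_j^2$ be the smallest element of $\{1/J,2/J,\dots,1\}$ that is at least $\varphi_j-\varphi_{j-4}$. Then
$$\sum_{j=1}^Ja_j^2\le5. \tag{23}$$

We construct $\tau_0=0,\tau_1,\dots,\tau_J$ in $\Theta$ with $|\tau_j-\tau|\le2^{1-j}$. Given $\tau_{j-1}$, let $z$ be the element of least norm in
$$B=\{y:|y-\tau_{j-1}|\le5\cdot2^{-j}\}.$$
This set contains $y_j$ and is contained in $\{y:|y-\tau|\le2^{4-j}\}$. The projection inequality for convex sets gives
$$\|y_j-z\|^2\le\|y_j\|^2-\|z\|^2\le\varphi_j-\varphi_{j-4}\le a_j^2 .$$
Thus $y_j\in\Theta\cap(z+a_j\Theta)$.

By (A2), this last set has a $2^{-j}$-net for $|\cdot|$, made of at most $\exp(K(2^{j+1}a_j)^r)$ of its own points. Fix one such net for each value of $(j,\tau_{j-1},a_j)$. Let $\tau_j$ be a point of it within $2^{-j}$ of $y_j$. Then $|\tau_j-\tau|\le2^{1-j}$, as required.

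**(b)** Give the path $(a_1,\tau_1,\dots,a_j,\tau_j)$ the weight
$$w_j=\sum_{i=1}^j\big(\log(2J)+K(2^{i+1}a_i)^r\big).$$
By induction, the sum of $e^{-w_j}$ over all possible paths of length $j$ is at most $2^{-j}$.

Let $x=4\log n$. We apply (12) and Lemma 3 to three kinds of terms:

- $Z_0$, with deviation parameter $x$;
- each increment $Z_{\tau_j}-Z_{\tau_{j-1}}$, with parameter $w_j+x$;
- each last increment $Z_\tau-Z_{\tau_J}$, with parameter $\log\operatorname{card}\mathcal N+x\le C\eta^{-r}$. Here the Hilbert–Schmidt norm is at most $C(\eta^{s-1}/\varepsilon)^{r/2}=C\eta^{-r/2}$.

Since $\sum_j(w_j+x)\le C(\eta^{-r}+\log^3n)$, relation (14) shows that, with probability at least $1-6n^{-4}$, for all $\tau\in\mathcal N$,
$$n|Z_\tau|\le Cn\varepsilon^2+C\varepsilon^{-r/2}\sum_{j=1}^J2^{-j(s-1)r/2}\sqrt{w_j+x}. \tag{24}$$

**(c)** If $s<2$, use $\sqrt{w_j+x}\le C(2^{jr/2}+\log n)$. The last term of (24) is then at most
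$$C\varepsilon^{-r/2}\big(\eta^{-(2-s)r/2}+\log^2n\big)\le C\eta^{-r}=Cn\varepsilon^2 .$$

If $s=2$, use
$$\sqrt{w_j+x}\le\sqrt x+\sqrt{j\log(2J)}+C\sum_{i\le j}(2^ia_i)^{r/2}$$
and exchange the sums. By Hölder's inequality and (23), the last term of (24) is at most
$$C\varepsilon^{-r/2}\Big(\sqrt{\log n}+\sum_{i\le J}a_i^{r/2}\Big)\le C\varepsilon^{-r/2}(\log n)^{1-r/4}=Cn\varepsilon^2 .$$
A union bound over the at most $n^3$ pairs $(m,\lambda)$ ends the proof. ∎

*Proof of Lemma 3.* Let $A,A'$ be two of the operators $A_\theta$ or $0$. Put $E=A-A'$, and suppose that $\|Eu\|_2\le\delta|u|$ for all $u$. Then $E$ is compact. Denote its singular values by $\mathsf s_j(E)$.

The set $E\Theta$ contains a $j$-dimensional ball of radius $\mathsf s_j(E)$. Covering it by balls of half that radius requires at least $2^j$ balls. By (A2), $j\log2\le K(2\delta/\mathsf s_j(E))^r$, and so
$$\mathsf s_j(E)\le C\delta j^{-1/r}.$$

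Let $W=\lambda(AA^*+\lambda)^{-1}$, and define $W'$ likewise. The resolvent identity gives
$$W'-W=\lambda^{-1}W\big(EA'^*+AE^*\big)W'.$$
Both $WA$ and $W'A'$ have norm at most $\sqrt\lambda/2$. Hence $\mathsf s_{2j-1}(W-W')\le\mathsf s_j(E)/\sqrt\lambda$. Also $\|W-W'\|_{op}\le1$, because $0\le W,W'\le\mathrm{Id}$. Since $r<2$ and $\lambda\ge\varepsilon^2$,
$$\|W-W'\|_{HS}^2\le2\int_0^\infty\min\big(1,C\delta^2\varepsilon^{-2}y^{-2/r}\big)\,dy\le C(\delta/\varepsilon)^r .$$
The first bound follows with $A'=0$ and $\delta=L$. The second follows with $\delta=L|\theta-\theta'|^{s-1}$. ∎
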